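\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Fact}[Theorem]{Fact}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\NNo}{\overline{\mathbb{N}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\mD}{\mathrm{mDatalog}}
\newcommand{\D}{\mathrm{Datalog}}
\newcommand{\Label}{\mathbf{label}}
\newcommand{\Child}{\mathbf{child}}
\newcommand{\Desc}{\mathbf{desc}}
\newcommand{\Sib}{\textnormal{\textbf{are\_siblings}}}
\newcommand{\Root}{\mathbf{root}}
\newcommand{\Leaf}{\mathbf{leaf}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\on}{\mathit{on}}
\newcommand{\off}{\mathit{off}}
\newcommand{\Problem}[3]{\begin{center}\fbox{\parbox{0.92\textwidth}{#1\\[1ex]
  \hspace*{1em}\textit{Input:} #2\\
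  \hspace*{1em}\textit{Question:} #3}}\end{center}}

\begin{document}
\title{Deciding the number of strata for monadic datalog on unordered trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{A note on monadic datalog on unranked trees}, Frochaux and
Schweikardt observed that monadic datalog falls short of monadic
second-order logic (MSO) once the order of siblings is dropped. We determine
which unary MSO queries on finite unordered trees it can define with $k$
strata, for every $k\geq 1$ and each of their sixteen representations of
unordered trees, and we show that this property is decidable. If the sibling
relation is available, these are exactly the MSO queries that have, for every
$h$, a first-order $\Sigma_k$ definition on the trees of height at most $h$;
in that case predicates of higher arity yield no further MSO queries with $k$
strata. When the alphabet is part of the input, deciding whether $k+1$ strata
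can be reduced to $k$ is not multiply recursive for any fixed $k\geq 4$, and
it is $\mathbf{F}_{\varepsilon_0}$-hard if $k$ is part of the input as well.
\end{abstract}

\section{Introduction}\label{sec:intro}

The expressive power of monadic datalog on finite trees depends on the
relations that represent a tree. For a suitable representation of
\emph{ordered} trees, Gottlob and Koch \cite{GK} proved that it defines all
unary MSO queries. Negation is then redundant.

For \emph{unordered} trees, Frochaux and Schweikardt \cite{FS} considered the
child relation together with any choice of the descendant, sibling, root and
leaf relations. They showed that containment is decidable, and they used
monotonicity and preservation under homomorphisms to exhibit MSO queries that
monadic datalog cannot define. The complexity of containment was studied in
\cite{FGS,FS16}. The natural way to overcome monotonicity is stratified
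negation. However, the game trees used by Kolaitis \cite{Kol} show that the
number of strata gives an infinite hierarchy, which does not exhaust MSO.
This leaves the question of which MSO queries lie on each level.

We answer this question effectively, for all levels and all the above
representations of unordered trees. With the sibling relation, a unary MSO
query is definable in monadic datalog with $k$ strata if, and only if, it has
a first-order $\Sigma_k$ definition for each bound on the height. No
uniformity is required of these definitions. Predicates of higher arity,
inequalities and negated input relations never save a stratum for such a
query. Without the sibling relation, monadic definability requires in
addition that the query be invariant under duplication of subtrees. In every
case, definability with $k$ strata is decidable, uniformly in $k$. Hence a
stratified monadic program can be effectively rewritten into one that is
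equivalent on trees and has the least possible number of strata.

The algorithm terminates by Friedman's extension of Kruskal's theorem, and we
show that some strong principle is needed. With $k$ and the alphabet in the
input, the problem is $\mathbf{F}_{\varepsilon_0}$-hard, so Peano arithmetic
does not prove the termination of any algorithm for it. Already the passage
from five strata to four can enlarge a program by more than any multiply
recursive function. We do not give matching upper bounds, and we do not
decide whether an MSO query is definable with \emph{some} number of strata.

The case of one stratum has close relatives. Ten Cate, Dalmau and Opr\v{s}al
\cite{CDO} characterised the MSO queries definable by tree-shaped datalog
programs on arbitrary finite structures, and D'Agostino and Hollenberg
\cite{DH} proved a \L o\'s--Tarski theorem for the modal $\mu$-calculus.
Comparing strata with quantifier alternations on trees of bounded height is
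the method of \cite{Kol}; our characterisation supplies a converse. The
embeddings we use are modelled on Keisler's sandwiches \cite{Kei} and on
nested simulations \cite{GV}.

For higher levels, the closest work concerns quantifier alternation on words.
Lemma~\ref{lem:emb}(c) below is an analogue of the inequality
$x^\omega\leq x^\omega yx^\omega$ of Pin and Weil \cite{PW}, and the link
between separation on one level and definability on the next is due to Place
and Zeitoun \cite{PZ}. In a recent preprint, Wu and Zhao \cite{WZ} decide all
levels of the dot-depth hierarchy. They too record iterated comparisons in
trees, as our patterns do. We do not use their results. In our setting there
is no order among siblings, but every level has recursion, and the main task
is to turn a finite cyclic refutation into a recursive program without
spending an extra stratum.

Section~\ref{sec:prelim} collects notation and known facts.
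Section~\ref{sec:power} proves the characterisations.
Section~\ref{sec:decide} contains the decision procedures and the lower
bounds.

\section{Preliminaries}\label{sec:prelim}

We put $\NNo:=\NN\cup\{\omega\}$, where $n<\omega$ for $n\in\NN$ and every
sum with a summand $\omega$ equals $\omega$. Alphabets are finite and
non-empty. In all decision problems the alphabet is part of the input.

\subsection{Unordered Trees}

Trees are rooted and unordered, and each node carries one letter. They are
finite unless they are called $\omega$-trees. The \emph{subtree} at a node
consists of that node and all its descendants.

Following \cite{FS}, the schema $\tau_u$ consists of the binary relation
$\Child$ and a unary relation $\Label_a$ for each letter $a$. It may be
extended by any of $\Desc$ (the transitive closure of $\Child$), $\Sib$
(distinct nodes with the same parent), $\Root$ and $\Leaf$. By a
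\emph{schema} we mean one of these sixteen possibilities, and we write
$\tau^+:=\tau\cup\{\Sib\}$. A \emph{$\tau$-homomorphism} between trees is a
map that preserves all relations of $\tau$.

A unary query $q$ selects a set $q(T)$ of nodes in each tree $T$. It
\emph{separates} $q_1$ from $q_2$ if $q_1(T)\subseteq q(T)$ and
$q(T)\cap q_2(T)=\emptyset$ for all $T$. Defining a query is the same as
separating it from its complement.

\subsection{Stratified Datalog}

In a program with \emph{$k$ strata}, each intensional predicate has a stratum
in $\{1,\dots,k\}$. The body of a rule for a predicate of stratum $j$ may
contain intensional atoms of strata at most $j$, negated intensional atoms of
strata less than $j$, extensional atoms, their negations, and inequalities.
The strata are evaluated in increasing order, each as the union of the finite
stages of its immediate consequence operator. This also makes sense on
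infinite structures. In the result, an intensional fact holds iff it is the
head of a rule instance whose body holds.

We write $\D_k(\tau)$ for the unary queries given by such programs over
$\tau$. In the fragment $\mD_k(\tau)$, all intensional predicates are unary,
only intensional atoms are negated, and there are no inequalities. Thus
$\mD_1(\tau)$ is the monadic datalog of \cite{FS}.

\subsection{Monadic Second-Order Logic}

A \emph{$\Sigma_k$-formula} is a first-order prenex formula with $k$
alternating, possibly empty, quantifier blocks, the first one existential.
All schemas give the same MSO queries on trees \cite{FS}.

An \emph{automaton} consists of a finite set $S$ of states, a threshold
$N\geq1$, and a map $\delta$ that assigns a state $\delta(a,n)$ to each
letter $a$ and each $n\colon S\to\NNo$. This state depends only on $a$ and
the numbers $\min(n(p),N)$. The \emph{state} of a node labelled $a$ is
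$\delta(a,n)$, where $n(p)$ is the number of its children of state $p$. The
state of a tree is that of its root.

\begin{Fact}[cf.\ \cite{Cou,BT,Lib}]\label{fact:aut}
For finitely many MSO sentences one can compute an automaton and, for each
sentence, a set of states such that a tree satisfies the sentence iff its
state is in that set.
\end{Fact}

The translation of monadic datalog into MSO (see \cite{FS}) can be applied
stratum by stratum. Together with the automaton construction, this gives the
following.

\begin{Fact}[Folklore]\label{fact:mso}
Queries of $\mD_k(\tau)$ can be translated into MSO, and equivalence of unary
MSO queries on trees can be decided, both in primitive recursive time.
\end{Fact}

\section{Expressive Power of Stratified Monadic Datalog on Trees}
\label{sec:power}

Most of this section is devoted to the following theorem. Schemas without
$\Sib$ are treated in Section~\ref{sec:nosib}.

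\begin{Theorem}\label{thm:main}
Let $\tau$ be a schema containing $\Sib$, let $k\geq 1$, and let $q_1,q_2$ be
unary MSO queries. The following are equivalent.
\begin{enumerate}[(a)]
\item Some query in $\mD_k(\tau)$ separates $q_1$ from $q_2$.
\item Some query in $\D_k(\tau)$ separates $q_1$ from $q_2$.
\item For every $h\in\NN$, some $\Sigma_k$-formula over $\tau$ separates
$q_1$ from $q_2$ on the trees of height at most $h$.
\end{enumerate}
\end{Theorem}

We first treat sets of trees and programs that only look downwards. Unary
queries are reduced to this case in Section~\ref{sec:sib}.

\subsection{Nested Embeddings}

An \emph{$\omega$-tree} is a countable (possibly finite) tree of finite
height that has finitely many subtrees up to isomorphism. For $n_i\in\NNo$,
we write $a(n_1\cdot t_1+\dots+n_r\cdot t_r)$ for the $\omega$-tree whose
root is labelled $a$ and has $n_i$ copies of each $t_i$ attached to it.

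For $m\geq1$, the \emph{truncation} $t[m]$ is the finite tree obtained as
follows. Group the children of the root by the isomorphism type of their
subtrees, cut each group of more than $m$ children down to $m$, and continue
in the same way in the subtrees that remain. An automaton assigns states to
$\omega$-trees, too, and $t$ and $t[m]$ have the same state for $m\geq N$.
For an MSO-definable set $L$ of trees, we write $t\in L$ if $t[m]\in L$ for
all large $m$.

An \emph{embedding}, or \emph{$1$-embedding}, $e\colon s\to t$ is an
injective map that preserves the root, the labels and the child relation. It
is a \emph{$(j+1)$-embedding} if for every finite set $X$ of nodes of $s$
there is a $j$-embedding $e'\colon t\to s$ that \emph{inverts $e$ on $X$},
i.e., $e'(e(x))=x$ for all $x\in X$. We write $s\preceq_j t$ if there is a
$j$-embedding of $s$ into $t$.

\begin{Lemma}\label{lem:emb}
\begin{enumerate}[(a)]
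\item Every $(j+1)$-embedding is a $j$-embedding. Each $\preceq_j$ is a
preorder, and $s\preceq_{j+1}t$ implies $t\preceq_j s$.
\item A $j$-embedding $e$ restricts to a $j$-embedding of the subtree at any
node $v$ into the subtree at $e(v)$.
\item Let $s=a(\sum_i n_i\cdot s_i)$ and
$t=a(\sum_i n_i\cdot t_i+\sum_l n'_l\cdot r_l)$, where the sums are finite
and $s_i\preceq_j t_i$ for all $i$. If $j\geq2$, assume that for each $l$
there is an $i$ with $n_i=\omega$ and $r_l\preceq_{j-1}s_i$. Then
$s\preceq_j t$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Induction on $j$ gives the first claim, and shows that the
$j$-embeddings include the isomorphisms and are closed under composition. For
the last claim take $X=\emptyset$.

(b) To invert the restriction on $X$, invert $e$ on $X\cup\{v\}$ and restrict
the result, using induction on $j$.

(c) First note that an embedding is a $j$-embedding if it is a bijection
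between the children of the two roots and a $j$-embedding on each of their
subtrees. This follows by induction on $j$, inverting on each subtree
separately.

Now let $e$ map the copies of $s_i$ to the corresponding copies of $t_i$ by
$j$-embeddings. For $j=1$ we are done. Let $j\geq 2$ and let $X$ be finite.
If $n_i$ is finite, or if a copy of $s_i$ meets $X$, map the corresponding
copy of $t_i$ back by a $(j-1)$-embedding that inverts $e$ on the part of $X$
in that copy. Assign each $l$ to an $i$ as in the assumption. For
$n_i=\omega$, the remaining copies of $t_i$ and the copies of the $r_l$
assigned to $i$ form a countably infinite family. So do the remaining copies
of $s_i$. Pair off the two families. Every member of the first has a
$(j-1)$-embedding into $s_i$. By the initial remark, we obtain a
$(j-1)$-embedding of $t$ into $s$ that inverts $e$ on $X$.
\end{proof}

A stratified monadic program is \emph{simple} if all its rules have one of
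the forms
\begin{align}
X(x)&\leftarrow \Label_a(x),\ \Lambda_1(x),\dots,\Lambda_r(x),\tag{S1}\\
X(x)&\leftarrow \bigwedge_{i\leq n}\big(\Child(x,y_i),\,Y(y_i)\big),\
   \bigwedge_{i<l\leq n}\Sib(y_i,y_l),\tag{S2}
\end{align}
where $r\geq0$, $n\geq1$, $Y$ is intensional, and the $\Lambda_i$ are
intensional predicates or their negations. A predicate \emph{separates} a set
$L$ of trees from a set $K$ if it holds at the root of every tree in $L$ and
at the root of no tree in $K$.

\begin{Proposition}\label{prop:core}
Let $L,K$ be MSO-definable sets of trees and let $k\geq1$. At least one of
the following holds.
\begin{enumerate}[(i)]
\item There are $\omega$-trees $s\in L$ and $t\in K$ with $s\preceq_k t$.
\item A predicate of some simple program with $k$ strata separates $L$ from
$K$.
\end{enumerate}
Furthermore, an algorithm that is given $k$ and sentences for $L$ and $K$
either reports correctly that (i) holds, or outputs a program as in (ii).
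\end{Proposition}

For the proof, which occupies the next two subsections, fix $k$ and an
automaton $(S,N,\delta)$ for $L$ and $K$.

\subsection{Patterns and Traps}

A \emph{pattern} $P$ is a finite rooted tree in which each node $v$ has a
state $p_v\in S$ and each edge has a \emph{level} in $\{1,\dots,k\}$. We
write $j_v$ for the level of the edge entering $v$, and put $j_v:=1$ for the
root. The subtree at $v$ is denoted by $P_v$. A \emph{realisation} of $P$
assigns to each node $v$ an $\omega$-tree $t_v$ of state $p_v$, such that
$t_u\preceq_{j_v}t_v$ whenever $v$ is a child of $u$.

We write $P\sqsubseteq P'$ if there is a state-preserving map $g$ from $P$ to
$P'$ such that, whenever $v$ is a child of $u$, there is a downward path from
$g(u)$ to $g(v)$ whose edges all have level at least $j_v$. By
Lemma~\ref{lem:emb}(a), a realisation of $P'$ then yields one of $P$.

\begin{Theorem}[Friedman, see \cite{Sim}]\label{thm:gap}
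Let $T_1,T_2,\dots$ be finite rooted trees with node labels in
$\{1,\dots,n\}$. There are $i<l$ and an injective map $g\colon T_i\to T_l$
that preserves labels and greatest common ancestors and has the following
property: if $v$ is a child of $u$, then every node strictly between $g(u)$
and $g(v)$ has a label at least as large as that of $v$.
\end{Theorem}

\begin{Corollary}\label{cor:wqo}
Every set $\mathcal{U}$ of patterns has a finite subset $\B$ such that for
each $P\in\mathcal{U}$ there is a $P'\in\B$ with $P'\sqsubseteq P$.
\end{Corollary}
\begin{proof}
Otherwise there is an infinite sequence of patterns in which no earlier
member is $\sqsubseteq$ a later one. Identify $S$ with
$\{k+1,\dots,k+|S|\}$. Label each node $v$ with $j_v$, give it a new leaf
child labelled $p_v$, and apply Theorem~\ref{thm:gap}. Since inner nodes have
labels at most $k$, the new child of $v$ is mapped to the new child of
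$g(v)$. So $g$ preserves states and witnesses $\sqsubseteq$, a contradiction.
\end{proof}

We next describe how a realisation of $P$ can be assembled from realisations
of other patterns. A child of the root of $t_v$ needs partners in all $t_w$
with $w\in P_v$. If it is not itself the partner of a child in $t_u$, where
$u$ is the parent of $v$, then Lemma~\ref{lem:emb}(c) asks us to compare it,
one level lower, with a child that occurs infinitely often in $t_u$. This
leads to the following definitions.

A \emph{column at $v$} is a map $c$ from the nodes of $P_v$ to $S$. We regard
it as a pattern with the edges and levels of $P_v$. A \emph{chain} is a
sequence $\gamma=(c_0,\dots,c_r)$ of columns at nodes $v_0,\dots,v_r$ such
that $j_{v_r}=1$ and, for $i<r$, we have $j_{v_i}\geq2$ and $v_{i+1}$ is the
parent of $v_i$. There are finitely many chains. The pattern $P[\gamma]$ is
the disjoint union of $c_0,\dots,c_r$, with an edge of level $j_{v_i}-1$ from
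the root of $c_i$ to the root of $c_{i+1}$ for each $i<r$.

A \emph{move} for $P$ consists of a letter $a$ and a map $\mu$ from chains to
$\{0,\dots,N-1,\omega\}$ with two properties.
\begin{description}
\item[(M1)] If $\mu(c_0,\dots,c_r)>0$ and $r\geq1$, then
$\mu(c_1,\dots,c_r)=\omega$.
\item[(M2)] For each node $u$ of $P$ we have $\delta(a,n_u)=p_u$. Here
$n_u(p)$ is the sum of $\mu(c_0,\dots,c_r)$ over all chains for which
$c_0(u)$ is defined and equals $p$.
\end{description}
The \emph{successors} of the move are the patterns $P[\gamma]$ with
$\mu(\gamma)>0$. There may be none.

The set of \emph{derivable} patterns is the least set that contains $P$
whenever it contains all successors of some move for $P$, or some $P'$ with
$P\sqsubseteq P'$. It is recursively enumerable. A \emph{trap} is a finite
set $\B$ of patterns such that every move for a member of $\B$ has a
successor $P''$ with $P'\sqsubseteq P''$ for some $P'\in\B$. As each pattern
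has finitely many moves, it is decidable whether $\B$ is a trap.

\begin{Lemma}\label{lem:derive}
\begin{enumerate}[(a)]
\item Every derivable pattern has a realisation.
\item Every finite set of non-derivable patterns is contained in a trap.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) It suffices to realise $P$, given a move $(a,\mu)$ whose successors all
have realisations. For each $\gamma=(c_0,\dots,c_r)$ with $\mu(\gamma)>0$,
choose a realisation of $P[\gamma]$ and split it into realisations
$\rho_0,\dots,\rho_r$ of the columns. Take $\mu(\gamma)$ copies of $\rho_0$
and $\omega$ copies of each of $\rho_1,\dots,\rho_r$. For $u\in P$, let $t_u$
have a root labelled $a$, and attach $\rho(u)$ to it for every copy $\rho$
that we have taken and that is defined at $u$.

By (M1), the root of $t_u$ has exactly $n_u(p)$ children of state $p$. So
$t_u$ has state $p_u$ by (M2). Let $v$ be a child of $u$. The copies defined
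at $u$ contribute pairs $\rho(u)\preceq_{j_v}\rho(v)$ to $t_u$ and $t_v$. Any
other subtree attached to the root of $t_v$ is $\rho_i(v)$, where $\rho_i$
realises a column at $v$. If $j_v\geq2$, then
$\rho_i(v)\preceq_{j_v-1}\rho_{i+1}(u)$, and the latter is attached $\omega$
times in $t_u$. Hence $t_u\preceq_{j_v}t_v$ by Lemma~\ref{lem:emb}(c).

(b) Apply Corollary~\ref{cor:wqo} to the set of all non-derivable patterns,
and add the given patterns to $\B$. The result is a trap, because every move
for a non-derivable pattern has a non-derivable successor.
\end{proof}

\subsection{From Traps to Programs}

Fix a trap $\B$. For each $P\in\B$ and each non-root node $v$ of $P$ we
introduce a predicate $I_{P,v}$ of stratum $j_v$. A \emph{profile} is a set
of these predicates. For profiles we write $\alpha\leq_j\beta$ if $\alpha$
and $\beta$ agree on the strata less than $j$, and every predicate of stratum
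$j$ in $\alpha$ is in $\beta$. These relations are preorders, and
$\alpha\leq_{j+1}\beta$ implies both $\alpha\leq_j\beta$ and
$\beta\leq_j\alpha$.

A \emph{type} is a pair $(p,\alpha)$ of a state and a profile such that the
following holds for every $P\in\B$ and every node $v$ of $P$ with $p_v=p$:
\begin{equation}\label{eq:type}
\text{if $v$ is the root or $I_{P,v}\in\alpha$, then $I_{P,w}\in\alpha$ for
some child $w$ of $v$.}
\end{equation}
We shall define the predicates in such a way that the state and the profile
of every node of every tree form a type. We compare types by their profiles.
A \emph{typing} of a pattern assigns to each node $v$ a type
$(p_v,\alpha_v)$, such that $\alpha_u\leq_{j_v}\alpha_v$ whenever $v$ is a
child of $u$.

\begin{Lemma}\label{lem:typing}
Every move for a member of $\B$ has a successor without a typing.
\end{Lemma}
\begin{proof}
If $P'\sqsubseteq P''$, a typing of $P''$ yields a typing of $P'$. So it
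suffices to show that no $P\in\B$ has a typing. Suppose it does. If $v$ is
the root or $I_{P,v}\in\alpha_v$, then \eqref{eq:type} gives a child $w$ with
$I_{P,w}\in\alpha_v$. As this predicate has stratum $j_w$, it is also in
$\alpha_w$. We obtain an infinite path in $P$, which is impossible.
\end{proof}

A \emph{bag} is a map $\nu$ from profiles to $\NNo$. For a set $U$ of
profiles, let $\nu(U):=\sum_{\alpha\in U}\nu(\alpha)$. The \emph{tests of
level $j$} are the following statements, for $n\in\NN$ with $n\geq1$:
\begin{itemize}
\item $\nu(U)\geq n$, where $U$ is upward closed under $\leq_j$;
\item $\nu(U)<n$, where $j\geq2$ and $U$ is upward closed under $\leq_{j-1}$.
\end{itemize}
We write $\nu\trianglelefteq_j\nu'$ if $\nu'$ passes every test of level $j$
that $\nu$ passes. Equivalently, $\nu(U)\leq\nu'(U)$ for the sets $U$ of the
first kind, and $\nu'(U)\leq\nu(U)$ for those of the second kind.

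\begin{Lemma}\label{lem:hall}
Let $X,X'$ be countable sets whose elements carry profiles, with bags
$\nu\trianglelefteq_j\nu'$. There is an injection $f\colon X\to X'$ with
$x\leq_j f(x)$ for all $x$ such that, if $j\geq2$, every element of
$X'\setminus f(X)$ is $\leq_{j-1}$ some profile $\alpha$ with
$\nu(\alpha)=\omega$.
\end{Lemma}
\begin{proof}
Let $U$ be the set of profiles that are not $\leq_j$ any $\beta$ with
$\nu'(\beta)=\omega$. It is upward closed, and $\nu(U)\leq\nu'(U)<\omega$.
Let $Y$ be a set of elements of $X$ with profiles in $U$, and let
$U_Y\subseteq U$ be the upward closure of these profiles. Then
$|Y|\leq\nu(U_Y)\leq\nu'(U_Y)$. So Hall's marriage theorem defines $f$ on the
elements with profiles in $U$. The other elements can be mapped injectively
to elements whose profiles occur infinitely often in $X'$.

For $j\geq2$, let $U'$ be the set of profiles that are not $\leq_{j-1}$ any
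$\alpha$ with $\nu(\alpha)=\omega$. Then $\nu'(U')\leq\nu(U')<\omega$. The
injection $f$ maps elements with profiles in $U'$ to elements with profiles
in $U'$. Hence all such elements of $X'$ are in $f(X)$.
\end{proof}

Let $\Fit(a,p)$ be the set of bags of those countable families of types whose
state counts $n$ satisfy $\delta(a,n)=p$.

\begin{Lemma}\label{lem:bags}
Let $P\in\B$ and let $a$ be a letter. There are no bags
$\nu_v\in\Fit(a,p_v)$, for $v\in P$, such that
$\nu_u\trianglelefteq_{j_v}\nu_v$ whenever $v$ is a child of $u$.
\end{Lemma}
\begin{proof}
Suppose there are. For each $v$ choose a countable set $X_v$ of typed
elements that witnesses $\nu_v\in\Fit(a,p_v)$. For each $v$ with parent $u$
choose $f_v\colon X_u\to X_v$ by Lemma~\ref{lem:hall}. Call $x\in X_v$
\emph{new} if $v$ is the root or $x\notin f_v(X_u)$. Following the
injections, each $x\in X_v$ has an image in every $X_w$ with $w\in P_v$ (in
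$X_v$ this is $x$ itself). Each element of $X_w$ is the image of exactly one
new element. The \emph{trace} of $x\in X_v$ maps each $w\in P_v$ to the type
of that image. A trace at $v$ is \emph{frequent} if infinitely many elements
of $X_v$ have it. It is \emph{relevant} if it is frequent or is the trace of
a new element.

Let $d$ be a relevant trace at $v$, where $j_v\geq2$, and let $u$ be the
parent of $v$. We claim that there is a frequent trace $\sigma d$ at $u$ with
\begin{equation}\label{eq:sigma}
d(v)\ \leq_{j_v-1}\ (\sigma d)(u).
\end{equation}
If $d$ is the trace of a new element, this follows from Lemma~\ref{lem:hall},
as there are finitely many traces. Otherwise, $f_v$ maps infinitely many
elements of $X_u$ to elements with trace $d$. Infinitely many of them share a
trace $\sigma d$, and $(\sigma d)(u)\leq_{j_v}d(v)$ implies \eqref{eq:sigma}.

For a relevant $d$, form $d,\sigma d,\sigma^2d,\dots$ until a node $v$ with
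$j_v=1$ is reached. Forgetting the profiles gives a chain $\ch(d)$. By
\eqref{eq:sigma}, these traces form a typing of $P[\ch(d)]$. Put
$\mu(\gamma):=\omega$ if $\gamma=\ch(d)$ for some frequent $d$. Otherwise let
$\mu(\gamma)$ be the number of new elements whose trace $d$ has
$\ch(d)=\gamma$.

Property (M1) holds because each $\sigma d$ is frequent. For (M2), the new
elements contribute to $n_u(p)$ exactly the number of elements of state $p$
in $X_u$. A frequent trace contributes only if this number is infinite,
because the maps $f_v$ are injective. Hence $\delta(a,n_u)=p_u$. Replacing
the values $\mu(\gamma)\geq N$ by $\omega$ preserves both properties. We have
found a move for $P$ whose successors all have typings, contradicting
Lemma~\ref{lem:typing}.
\end{proof}

\begin{Lemma}\label{lem:program}
There is a simple program with $k$ strata that defines the predicates
$I_{P,v}$ so that, at every node of every tree, the state and the set of
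those $I_{P,v}$ that hold there form a type.
\end{Lemma}
\begin{proof}
Regard $\NNo$ as the one-point compactification of $\NN$. The bags form a
compact space in which every test is clopen, so each $\trianglelefteq_j$ is
closed. The set $\Fit(a,p)$ is compact, because it is the image, under a
continuous summation, of a closed set of maps from types to $\NNo$.

Fix $P\in\B$ and a letter $a$. From the leaves upwards define
\[
R_v:=\{\nu\in\Fit(a,p_v) : \text{each child $w$ of $v$ has a $\nu'\in R_w$
with $\nu\trianglelefteq_{j_w}\nu'$}\}.
\]
These sets are compact. By Lemma~\ref{lem:bags}, $R_v$ is empty for the root.

From the root downwards we choose conditions $\varphi^a_{P,v}$ that are false
on all of $R_v$. For the root we take \emph{true}. Suppose $\varphi^a_{P,v}$
has been chosen and is clopen, and let $C$ be the compact set of bags in
$\Fit(a,p_v)$ that satisfy it. For each $\nu\in C$ there is a child $w$ such
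that $\nu\trianglelefteq_{j_w}\nu'$ fails for all $\nu'\in R_w$. By
compactness of $R_w$, some finite conjunction of tests of level $j_w$ is true
at $\nu$ and false on $R_w$. Finitely many of these conjunctions cover $C$.
Let $\varphi^a_{P,w}$ be the disjunction of those chosen for $w$. We obtain:
\begin{equation}\label{eq:step}
\begin{array}{l}
\text{every bag in $\Fit(a,p_v)$ that satisfies $\varphi^a_{P,v}$}\\
\text{also satisfies $\varphi^a_{P,w}$ for some child $w$ of $v$.}
\end{array}
\end{equation}

The program states that $I_{P,v}$ holds at a node labelled $a$ iff the bag of
the profiles of its children satisfies $\varphi^a_{P,v}$. In detail, for each
$j$ and each $U$ upward closed under $\leq_j$, a predicate of stratum $j$
says that the profile of $x$ is in $U$. It has an (S1) rule for each letter
and each $\alpha\in U$. The body of this rule lists the predicates in
$\alpha$ of strata at most $j$, and the negations of the predicates outside
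$\alpha$ of strata less than $j$. An (S2) rule in stratum $j$ then expresses
$\nu(U)\geq n$. Thus a test of level $j$ is a predicate of stratum $j$ or the
negation of a predicate of stratum $j-1$. Each disjunct of $\varphi^a_{P,v}$
becomes an (S1) rule for $I_{P,v}$, and these rules respect the strata.

The assertion follows by induction on the height of the subtree at a node. If
the node has label $a$ and state $p$, and its children carry types, then
their bag is in $\Fit(a,p)$. So \eqref{eq:step} yields \eqref{eq:type}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Let $p$ range over the states for $L$ and $p'$ over those for $K$. Let
$P_{p,p'}$ be the pattern consisting of one edge of level $k$, from a root of
state $p$ to a leaf of state $p'$. Search in parallel for a derivation of
some $P_{p,p'}$ and for a trap containing all of them. By
Lemma~\ref{lem:derive}(b), one search succeeds. A derivation gives (i) by
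Lemma~\ref{lem:derive}(a).

Given a trap, take the program of Lemma~\ref{lem:program}, and let $I_{p,p'}$
be the predicate of the leaf of $P_{p,p'}$. By \eqref{eq:type}, it holds at
all nodes of state $p$ and at no node of state $p'$. Hence
$\bigvee_p\bigwedge_{p'}I_{p,p'}$, which is expressible by (S1) rules in
stratum $k$, separates $L$ from $K$. To output such a program, enumerate the
simple programs with $k$ strata and test each by Fact~\ref{fact:mso}.
\end{proof}

\subsection{Schemas with the Sibling Relation}\label{sec:sib}

Let $\tau$ be a schema, $T$ a tree, and $v$ a node of $T$. The \emph{code}
$\langle T,v\rangle$ has the nodes and the undirected edges of $T$, but is
rooted at $v$. The letter of a node records its label in $T$, the truth
values in $T$ of those of $\Root$ and $\Leaf$ that are in $\tau$, and an
\emph{up-bit}. The up-bit is set on the proper ancestors of $v$ in $T$.

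Conversely, every $\omega$-tree $t$ over this alphabet gives a
$\tau$-structure $\A(t)$. Its unary relations are read off the letters. Its
relation $\Child$ is obtained by reversing the edges of $t$ that enter a node
whose up-bit is set, and $\Desc$ and $\Sib$ are derived from $\Child$. Then
$\A(\langle T,v\rangle)$ is the $\tau$-structure of $T$. Being a code is
MSO-definable, and $\A(t)$ is MSO-interpretable in $t$. So for every MSO
query $q$ we can compute a sentence defining
$L_q:=\{\langle T,v\rangle : v\in q(T)\}$.

The binary relations between two nodes of $\A(t)$ depend only on the path
joining them. Hence an embedding $s\to t$ is an isomorphism of $\A(s)$ onto
an induced substructure of $\A(t)$.

\begin{Lemma}\label{lem:preserve}
Let $\Phi$ be a $\D_k(\tau)$-query or a $\Sigma_k$-formula over $\tau$, and
let $\Phi(t)$ be its result on $\A(t)$.
\begin{enumerate}[(a)]
\item Every $k$-embedding $e\colon s\to t$ maps $\Phi(s)$ into $\Phi(t)$.
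\item If $\Phi$ has at most $m$ variables, then $\Phi(t[m])$ is the
restriction of $\Phi(t)$ to $t[m]$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) We use induction on $k$, for predicates and formulas of any arity. The
map $e$ preserves extensional literals and inequalities. If $k\geq2$, it
preserves the predicates of strata less than $k$ by the induction hypothesis.
It also preserves their negations, since it can be inverted on any tuple by a
$(k-1)$-embedding. So it preserves every stage of stratum $k$. Likewise, $e$
preserves the negations of $\Sigma_{k-1}$-formulas, and hence all
$\Sigma_k$-formulas.

(b) Let $X$ be a set of fewer than $m$ nodes of $t[m]$, and let $y$ be a node
of $t$. Some automorphism of $t$ fixes $X$ pointwise and moves $y$ into
$t[m]$. Indeed, the first node outside $t[m]$ on the path to $y$ has $m$
siblings in $t[m]$ whose subtrees in $t$ are isomorphic to its own. One of
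these subtrees avoids $X$. Swap the two subtrees and continue further down.

All relations defined by formulas or by stages of programs are invariant
under automorphisms. So the witness of a quantifier, or the values of the
body variables of a rule, can be moved into $t[m]$ one at a time, while the
values already there stay fixed. The claim follows by induction on formulas,
or on strata and stages.
\end{proof}

\begin{Lemma}\label{lem:decode}
Let $\Sib\in\tau$, and let $X$ be a predicate of a simple program with $k$
strata over the alphabet of codes. The query that selects $v$ in $T$ iff $X$
holds at the root of $\langle T,v\rangle$ is effectively in $\mD_k(\tau)$.
For every $h$, it is defined by a $\Sigma_k$-formula on the trees of height
at most $h$.
\end{Lemma}
\begin{proof}
For a node $x$ of $T$ let $t^\bullet_x:=\langle T,x\rangle$. If $x$ has a
parent $z$ in $T$, let $t^\uparrow_x$ be the subtree of $t^\bullet_x$ at $z$.
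Let $t^\downarrow_x$ be $t^\bullet_x$ without that subtree. The subtrees
attached to the roots of these trees are:
\begin{itemize}
\item in $t^\downarrow_x$, the $t^\downarrow_y$ for the children $y$ of $x$;
\item in $t^\bullet_x$, the same, and $t^\uparrow_x$ if it exists;
\item in $t^\uparrow_x$, the $t^\downarrow_y$ for the siblings $y$ of $x$,
and $t^\uparrow_z$ if it exists.
\end{itemize}
Replace each predicate $X$ by predicates $X^*$ of the same stratum, for
$*\in\{\downarrow,\bullet,\uparrow\}$. The atom $X^*(x)$ is to say that
$t^*_x$ exists and $X$ holds at its root. All rules for $X^\uparrow$ contain
the atom $\Child(z,x)$.

An (S1) rule is copied for $\uparrow$ if the up-bit of its letter is set, and
for $\downarrow$ and $\bullet$ otherwise. The rest of the letter is tested at
$z$ in the first case and at $x$ in the second. This needs no negation, since
a non-root has a parent and a non-leaf has a child.

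An (S2) rule becomes, for $\downarrow$ and $\bullet$, a rule asking for $n$
distinct children of $x$ in $Y^\downarrow$. For $\bullet$, a second rule asks
for $n-1$ such children and for $Y^\uparrow(x)$. For $\uparrow$, one rule
asks for $n$ distinct children of $z$ other than $x$ in $Y^\downarrow$, and a
second asks for $n-1$ of them and for $Y^\uparrow(z)$. In all these rules,
being a child is expressed by $\Child$ and distinctness by $\Sib$. The new
program simulates the old one stage by stage, so $X^\bullet$ defines the
query.

If $T$ has height at most $h$, its codes have height at most $2h$. Let $r$ be
the number of predicates of the simple program. Within a stratum, the facts
at a node stabilise at most $r$ stages after those at its children. So each
stratum needs at most $(2h+1)r$ stages. Each stage is given by an existential
positive formula in $\tau$-atoms and literals of lower strata. By induction
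on $j$, the predicates of stratum $j$ have $\Sigma_j$ definitions on these
trees.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:core} to $L_{q_1}$ and $L_{q_2}$. In case (ii),
Lemma~\ref{lem:decode} gives (a), (b) and (c). In case (i), we have
$s\preceq_k t$ with $s[m]\in L_{q_1}$ and $t[m]\in L_{q_2}$ for all large
$m$. The trees coded by these truncations have height at most some $h$ that
does not depend on $m$. Let $\Phi$ be a separator as in (b), or as in (c) for
this $h$, and let $m$ be large. Then $\Phi$ selects the root of $s[m]$. By
Lemma~\ref{lem:preserve}, it selects the roots of $s$, of $t$, and of $t[m]$,
a contradiction. So in case (i) all three statements fail.
\end{proof}

\subsection{Schemas without the Sibling Relation}\label{sec:nosib}

For $T=a(T_1+\dots+T_r)$ let
$T^{(m)}:=a(m\cdot T_1^{(m)}+\dots+m\cdot T_r^{(m)})$, and let
$\pi\colon T^{(m)}\to T$ send each node to its original. A query $q$ is
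\emph{invariant under duplication} if $q(T^{(2)})=\pi^{-1}(q(T))$ for all
$T$.

\begin{Theorem}\label{thm:nosib}
Let $\Sib\notin\tau$ and $k\geq1$. A unary query is in $\mD_k(\tau)$ if, and
only if, it is in $\mD_k(\tau^+)$ and invariant under duplication.
\end{Theorem}
\begin{proof}
The map $\pi$ is a $\tau$-homomorphism. For every node $v$ of $T^{(2)}$,
there is a $\tau$-homomorphism $\iota\colon T\to T^{(2)}$ with
$\pi\circ\iota=\mathrm{id}$ and $\iota(\pi(v))=v$. If the predicates of the
lower strata of an $\mD_k(\tau)$-program are invariant, then both maps
preserve them and their negations. So both maps preserve the next stratum,
which is therefore invariant. This proves one direction.

Conversely, let $q\in\mD_k(\tau^+)$ be invariant. By Fact~\ref{fact:mso} and
the proof of Theorem~\ref{thm:main}, it is defined by a program $Q$ as
constructed in Lemma~\ref{lem:decode}. Let $Q^\circ$ be obtained by deleting
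all $\Sib$-atoms. Let $m$ be a power of $2$ larger than all numbers $n$ in
the (S2) rules. We claim that a predicate of $Q$ holds at $v$ in $T^{(m)}$
iff the same predicate of $Q^\circ$ holds at $\pi(v)$ in $T$. This follows by
induction on strata and stages. Valuations of rules project along $\pi$. They
also lift for any given lift of the head variable: parents lift uniquely, and
each child has $m$ copies, so the deleted atoms can be satisfied. By
invariance, $q(T^{(m)})=\pi^{-1}(q(T))$. Hence $Q^\circ$ defines $q$.
\end{proof}

For one stratum, it follows that the obstruction used in \cite{FS} is the
only one.

\begin{Corollary}\label{cor:hom}
For every schema $\tau$, a unary MSO query is in $\mD_1(\tau)$ if, and only
if, it is preserved under $\tau$-homomorphisms between trees.
\end{Corollary}
\begin{proof}
Preservation is necessary \cite{FS}. Let $q$ be preserved, and suppose first
that $\Sib\in\tau$. If $q\notin\mD_1(\tau)$, then case (i) of
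Proposition~\ref{prop:core} holds for the codes of $q$ and of its complement,
say with $s\preceq_1t$. Take $m$ with $s[m]\in L_q$. The automorphisms in the
proof of Lemma~\ref{lem:preserve}(b) move the image of $s[m]$ into $t[m']$,
for all large $m'$. This gives a $\tau$-homomorphism that does not preserve
$q$, a contradiction.

If $\Sib\notin\tau$, then $q$ is also preserved under
$\tau^+$-homomorphisms, and so lies in $\mD_1(\tau^+)$. The maps $\pi$ and
$\iota$ show that it is invariant under duplication. Now apply
Theorem~\ref{thm:nosib}.
\end{proof}

\section{Definability and Minimisation of Strata for Monadic Datalog on Trees}
\label{sec:decide}

\subsection{Definability and Separability}

\Problem{The Definability Problem for the schema $\tau$}
{A number $k\geq1$ and a unary MSO query $q$.}
{Is $q$ in $\mD_k(\tau)$?}

\begin{Theorem}\label{thm:decide}
For every schema $\tau$, the definability problem is decidable, and a
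defining program can be computed if one exists. If $\Sib\in\tau$, it is also
decidable whether, for given $k$, one given unary MSO query can be separated
from another by a query in $\mD_k(\tau)$.
\end{Theorem}
\begin{proof}
Let $\Sib\in\tau$. Run the algorithm of Proposition~\ref{prop:core} on
$L_{q_1}$ and $L_{q_2}$. By the proof of Theorem~\ref{thm:main}, there is no
separator if it reports (i). Otherwise Lemma~\ref{lem:decode} provides one.
Definability is a special case.

Let $\Sib\notin\tau$. First decide whether $q\in\mD_k(\tau^+)$, and reject if
not. Otherwise take the resulting program $Q$. By the proof of
Theorem~\ref{thm:nosib}, $q\in\mD_k(\tau)$ iff $Q^\circ$ defines $q$. This
can be tested by Fact~\ref{fact:mso}.
\end{proof}

Trying $k=1,2,\dots$ in turn gives the following.

\begin{Corollary}
For every schema $\tau$ and every given stratified monadic datalog query over
$\tau$, one can compute the least $k$ such that it is equivalent on trees to
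an $\mD_k(\tau)$-query, together with such a query.
\end{Corollary}

\subsection{The Cost of Saving a Stratum}

Our lower bounds hold for the following special case of definability.

\Problem{The Stratum Elimination Problem for the schema $\tau$}
{A number $k\geq1$ and an $\mD_{k+1}(\tau)$-query.}
{Is it equivalent on trees to an $\mD_k(\tau)$-query?}

We use the fast-growing complexity classes of Schmitz \cite{Sch}. An
$\mathbf{F}_{\omega^\omega}$-hard problem is not multiply recursive, and in
particular not primitive recursive. An $\mathbf{F}_{\varepsilon_0}$-hard
problem has no algorithm whose termination is provable in Peano arithmetic.

\begin{Theorem}\label{thm:hard}
For every schema $\tau$, the stratum elimination problem is
$\mathbf{F}_{\varepsilon_0}$-hard. For every fixed $k\geq4$, it is
$\mathbf{F}_{\omega^\omega}$-hard. In both statements the alphabet is part of
the input.
\end{Theorem}

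We reduce from reachability for finite automata with one FIFO channel, which
is initially empty. In a \emph{lossy} channel, any message may vanish. In a
\emph{priority} channel, the messages are linearly ordered, and a factor $ab$
of the contents may be rewritten to $b$ if $a\leq b$.

\begin{Theorem}[\cite{CS,HSS}, see {\cite[Sections 6.2.1 and 6.4.1]{Sch}}]
\label{thm:channels}
Reachability of a given configuration is $\mathbf{F}_{\omega^\omega}$-hard
for lossy channel systems and $\mathbf{F}_{\varepsilon_0}$-hard for priority
channel systems.
\end{Theorem}

We treat both models at once. A \emph{system} is a finite directed graph with
vertices $g_0$ and $g_f$, whose edges are writes $!b$ or reads $?b$ of
messages $b$. Each message has a \emph{level} $\ell(b)\geq1$. On a path
$\theta_1\cdots\theta_n$ from $g_0$ to $g_f$, we speak of the positions
$1,\dots,n$ as reads and writes, and $\ell(i)$ is the level of the message at
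position $i$. For a read $i$, let $i^-$ be the preceding read, or $0$ if
there is none. A \emph{matching} is a strictly increasing map $f$ from reads
to writes such that $f(i)<i$, the positions $i$ and $f(i)$ have the same
message, and, with $f(0):=0$,
\begin{equation}\label{eq:gap}
\ell(h)\geq\ell(i)\quad\text{for every write $h$ with } f(i^-)<h\leq f(i).
\end{equation}
The system is \emph{positive} if some path from $g_0$ to $g_f$ has a
matching.

If $\ell$ is constant, a path has a matching iff it can be executed with a
lossy channel. If higher priority means lower level, it has a matching iff it
can be executed with a priority channel. Indeed, in an execution, a message
lost before the next message to be read is superseded by that message,
directly or through intermediate ones. Conversely, given \eqref{eq:gap}, the
message written at $f(i)$ can at once supersede those written after $f(i^-)$.
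To ask for a particular target configuration, append reads of its channel
contents. In the priority case, then also write and read a new message of
strictly lowest priority, which is possible only if the channel is empty.

For the reduction we need a number $k$ such that \emph{$k-\ell(b)$ is
positive and even for all $b$}. For lossy channels, any fixed $k\geq3$ will
do, with $\ell=k-2$. For priority channels, choose odd levels and let $k$ be
the largest level plus $2$. We modify the system in three steps.
\begin{enumerate}[(1)]
\item Append a write and a read of a new message, whose level is the least
level in use, leading to a new vertex $g_f$.
\item Replace each $!b$ by $!\bar b\;!b$ and each $?b$ by $?\bar b\;?b$,
where $\bar b$ is a new message of the same level as $b$.
\item After each read of level $j$, insert $k-j$ \emph{idle} edges, which are
neither reads nor writes, and give them the levels $j+1,\dots,k$ in this
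order.
\end{enumerate}
All intermediate vertices are new. These steps do not change whether the
system is positive. For (2), a matching extends to the barred positions in
the obvious way, and a matching for the new system restricts to one on the
unbarred positions.

\paragraph{Two sets of trees.}
The alphabet consists of the edges of the system, a letter $\theta_0$ that we
treat as ending in $g_0$, and three letters $\mathsf{C},\mathsf{F},\mathsf{G}$.
Nodes labelled by an edge or by $\theta_0$ are \emph{main} nodes. A node
labelled by an edge inherits its kind and its level.

Let $E_1$ be the property of having a child labelled $\mathsf F$, and
$E_{j+1}$ that of having a child without $E_j$. A read or write node of level
$j$ is \emph{on} if it has a child that is labelled $\mathsf G$ and has
property $E_j$. An idle node is \emph{on} if it has a child that is labelled
by the preceding edge and is not on. Nodes that are not on are \emph{off}.
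For a node of level $j$, being on is definable in stratum $j$ over $\tau_u$.
From now on we identify nodes with their subtrees. Induction on $j$, using
Lemma~\ref{lem:emb}(a) and (b), shows that $\preceq_j$ preserves $E_j$ and
preserves being on for nodes of level $j$. Thus:
\begin{equation}\label{eq:on}
\begin{array}{l}
\text{if $s\preceq_j t$ have level at most $j$ and $s$ is on, then $t$ is on;}\\
\text{if $s\preceq_j t$ have level less than $j$ and $t$ is on, then $s$ is on.}
\end{array}
\end{equation}

A tree is \emph{well-formed} if its root is labelled by the edge that ends in
$g_f$, a node has main children iff it is labelled by an edge, and the labels
of these children end where that edge starts. In particular, the root has
level $k$. A \emph{branch} from a main node is a downward path of main nodes
that ends at a node labelled $\theta_0$. A main node is \emph{live} if none
of its proper ancestors is a read node that is on.

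Let $u$ be a read node that is on, with message $b$. A branch from $u$ is
\emph{faithful} if it is on at every read node whose level is less than the
levels of all read nodes above it on the branch. The node $u$ is \emph{good}
if every faithful branch from $u$ contains a write node $w$ with message $b$
such that the write nodes of the branch that are on are exactly $w$ and those
below $w$.

Let $L$ be the set of well-formed trees in which all live write nodes and all
live nodes of level $k$ are off. Let $K$ be the set of well-formed trees in
which all live nodes of level $k$ are on, and every live read node that is on
is good. The root is off in $L$ and on in $K$, so the sets are disjoint.

A tree is outside $L$ iff some downward path from its root is accepted by a
suitable word automaton, which reads for each node its label, whether it is
on, and whether it has a main child. The same holds for $K$. To find a
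faithful branch that violates goodness, the automaton remembers the message
$b$, the least level of a read seen since $u$, and a bounded amount of
information about the writes. With one predicate of stratum $k+1$ for each
state, we obtain $\mD_{k+1}(\tau_u)$-programs of polynomial size for ``the
subtree at $x$ is not in $L$'' and for ``the subtree at $x$ is not in $K$''.
They have the same meaning on $\omega$-trees. By Lemma~\ref{lem:preserve}(b),
an $\omega$-tree is therefore in $L$ or $K$ iff it satisfies the respective
conditions.

\begin{Lemma}\label{lem:forth}
If the system is positive, there are $\omega$-trees $y\in L$ and $z\in K$
with $y\preceq_k z$ whose leaves are exactly the nodes labelled $\mathsf C$
or $\mathsf F$.
\end{Lemma}
\begin{proof}
Define the \emph{switches}
\[
\begin{array}{ll}
\off_1:=\mathsf G(\mathsf C), & \on_1:=\mathsf G(\mathsf C+\mathsf F),\\[0.5ex]
\off_{j+1}:=\mathsf G(\omega\cdot\on_j),\qquad &
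\on_{j+1}:=\mathsf G(\omega\cdot\on_j+\off_j).
\end{array}
\]
Then $\on_j$ has $E_j$, $\off_j$ does not, and $\off_j\preceq_j\on_j$ by
Lemma~\ref{lem:emb}(c).

Let $\theta_1\cdots\theta_n$ be a path with a matching $f$. We construct
$y_i\preceq_k z_i$ for $i=0$, for all reads and writes $i$, and for all
positions $i$ of level $k$. Every branch from their roots will spell
$\theta_i\cdots\theta_0$, so each main node has a position. Let
$y_0:=z_0:=\theta_0(\mathsf C)$. For a read or write $i$, let
\[
y_i:=\theta_i(\off_{\ell(i)}+y_{i-1}),\qquad
z_i:=\theta_i(\off_{\ell(i)}+z_{i-1}).
\]
Now let $i$ be a read of level $j$. Obtain $u_i$ from $y_i$ by turning on the
switch of the root, and the switches of all write nodes at positions
$h\leq f(i)$ with $\ell(h)\geq j$. By Lemma~\ref{lem:emb},
$y_i\preceq_j u_i$. Put $s_0:=y_i$, $t_0:=u_i$, and for $r<k-j$
\[
s_{r+1}:=\theta_{i+r+1}(\omega\cdot t_r),\qquad
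t_{r+1}:=\theta_{i+r+1}(\omega\cdot t_r+s_r).
\]
Then $s_r$ is off, $t_r$ is on, and $s_r\preceq_{j+r}t_r$. Define $s'_r,t'_r$
by the same recursion from $s'_0:=z_i$ and $t'_0:=u_i$. Then $t'_r$ is on and
$t_r\preceq_k t'_r$. So we can put $y_{i+k-j}:=s_{k-j}$ and
$z_{i+k-j}:=t'_{k-j}$.

Let $y:=y_n$ and $z:=z_n$. The live read nodes, write nodes and nodes of
level $k$ are roots of copies of some $y_i$ or $u_i$ in $y$, and of some
$z_i$ or $u_i$ in $z$. Hence $y\in L$, and for $z\in K$ it remains to show
that each $u_i$ is good.

Take a faithful branch from the root of $u_i$ and a write $h<i$. If $h>f(i)$,
no switch at position $h$ has been turned on in $u_i$. Let $h\leq f(i)$. The
first read $i'$ with $f(i')\geq h$ satisfies $i'\leq i$, and
$\ell(i')\leq\ell(h)$ by \eqref{eq:gap}. Let $i^*$ be the last read with
$i^*\leq i$ and $\ell(i^*)\leq\ell(h)$. Then $f(i^*)\geq f(i')\geq h$. By
faithfulness, the branch is on at position $i^*$, so its node there stems
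from a copy of $u_{i^*}$. In $u_{i^*}$ all nodes at position $h$ are on, and
no switch is ever turned off. Thus the branch is on at exactly the writes
$h\leq f(i)$, as required.
\end{proof}

\begin{Lemma}\label{lem:back}
If $y\preceq_k z$ for $\omega$-trees $y\in L$ and $z\in K$, then the system
is positive.
\end{Lemma}
\begin{proof}
We descend in both trees. We maintain live nodes $y'$ of $y$ and $z'$ of $z$,
which are off if they are read nodes, and nodes $w_1,\dots,w_r$ of $z$ with
\[
y'\preceq_k z'\qquad\text{and}\qquad
y'\preceq_{j_1}w_1\preceq_{j_2}\dots\preceq_{j_r}w_r,
\]
where $j_1,\dots,j_r<k$. We start at the roots, with $r=0$. By
Lemma~\ref{lem:emb}(b), a downward path can be transported along each of
these relations, and the relation then holds between corresponding nodes. If
$y'$ is a read or write node, we choose a main child of $y'$ and transport
this step to $z'$ and to $w_1,\dots,w_r$.

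Suppose that $y'$ has level $k$, so that $y'$ is off and $z'$ is on. Let $j$
be the level of the read that precedes this block of idle edges. Whenever
$s\preceq_{l+1}t$ are idle nodes of level $l+1$ with $s$ off and $t$ on, the
node $t$ has a main child $t'$ that is off. As $t\preceq_l s$, there is a
child $s'$ of $s$ with $t'\preceq_l s'$, and $s'$ is on because $s$ is off.
Apply this step $k-j$ times. Since $k-j$ is even, we obtain read nodes $s$
below $y'$ and $t$ below $z'$ such that $s\preceq_j t$, $s$ is off, and $t$
is on. The node $t$ is live, and hence good.

We replace $y'$ by $s$, and $z'$ by the image of $s$ under a $k$-embedding of
$y'$ into $z'$. This image is off by \eqref{eq:on}. For the old nodes, if
$r\geq1$, we have $z'\preceq_{k-1}y'\preceq_{j_1}w_1$ and thus
$z'\preceq_{j_1}w_1$. So we can transport the path from $z'$ to $t$ to
$w_1,\dots,w_r$. We then put $t$ in front of this list, with the relation
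$s\preceq_j t$.

The descent ends at $\theta_0$. The nodes $y'$ lie on a branch $\beta_0$ that
spells, from the bottom, $\theta_0$ followed by a path
$\theta_1\cdots\theta_n$ from $g_0$ to $g_f$. For each read $i$, the list
entry created there follows a branch $\beta_i$ from a good node. Write
$\beta_i(h)$ for the node at position $h$. For all reads and writes $h\leq i$
we have
\begin{equation}\label{eq:link}
\beta_{i^-}(h)\preceq_{\ell(i)}\beta_i(h)\ \text{ if } h\leq i^-,\qquad
\beta_0(h)\preceq_{\ell(i)}\beta_i(h)\ \text{ if } h>i^-.
\end{equation}
Let $i'<i$ be a read whose level is less than those of all reads in $(i',i]$.
Since $\beta_{i'}(i')$ is on, \eqref{eq:link} and \eqref{eq:on} show that
$\beta_i(i')$ is on. So $\beta_i$ is faithful. By goodness, there is a write
$f(i)<i$ with the same message as $i$ such that, for writes $h<i$, the node
$\beta_i(h)$ is on iff $h\leq f(i)$.

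Suppose that $f(i)\leq f(i^-)$ for some read $i$ with $i^->0$. Exactly one of
the two messages is barred, so $f(i)<f(i^-)$. Put $h:=f(i)+1$ if the message
of $i$ is barred, and $h:=f(i^-)$ otherwise. By step (2), $h$ is a write of
level $\ell(i)$ with $f(i)<h\leq f(i^-)$. So $\beta_{i^-}(h)$ is on and
$\beta_i(h)$ is off, which contradicts \eqref{eq:link} and \eqref{eq:on}.
Hence $f$ is strictly increasing.

Finally, let $h$ be a write with $f(i^-)<h\leq f(i)$. Then $\beta_i(h)$ is
on. The node on the left in \eqref{eq:link} is off, either because $h>f(i^-)$
or because it is a live write node of $y$. By \eqref{eq:on},
$\ell(h)\geq\ell(i)$. So $f$ is a matching.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $q$ select only roots, and let it select the root iff the subtree at some
child is outside $L\cup K$, or no subtree at a child is in $L$. Within
$L\cup K$, the trees of $L$ are those whose root is an off node of level $k$.
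Having such a child is definable in stratum $k+1$, and being the root is
definable in stratum $2$. So we can compute an $\mD_{k+2}(\tau_u)$-program
for $q$ in polynomial time. We show that $q\in\mD_{k+1}(\tau)$ iff the system
is not positive.

If the system is not positive, then by Lemma~\ref{lem:back} and
Proposition~\ref{prop:core} a predicate $X$ of a simple program with $k$
strata separates $L$ from $K$. In the definition of $q$, we may replace ``no
subtree at a child is in $L$'' by ``no child satisfies $X$''. This gives
$q\in\mD_{k+1}(\tau^+)$. As $q$ has a program over $\tau_u$, it is invariant
under duplication. So $q\in\mD_{k+1}(\tau)$, by Theorem~\ref{thm:nosib} if
$\Sib\notin\tau$.

If the system is positive, take $y$ and $z$ from Lemma~\ref{lem:forth}, and
let $s:=\mathsf G(\omega\cdot z)$ and $t:=\mathsf G(\omega\cdot z+y)$. Then
$s\preceq_{k+1}t$ by Lemma~\ref{lem:emb}(c). For large $m$, the query $q$
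selects the root of $s[m]$ but not that of $t[m]$. The leaves of $s$ and $t$
are recognisable by their labels, so all embeddings between them respect the
additional bits in their codes at the root. By Lemma~\ref{lem:preserve},
$q\notin\D_{k+1}(\tau)$.

We have reduced non-reachability to stratum elimination with the number
$k+1$, where $k\geq3$ can be any fixed number in the lossy case. The classes
in question are closed under complement, so Theorem~\ref{thm:channels}
completes the proof.
\end{proof}

\begin{Corollary}
Let $\tau$ be a schema and $k\geq4$. Consider the $\mD_{k+1}(\tau)$-queries,
over all alphabets, that are equivalent on trees to an $\mD_k(\tau)$-query.
No multiply recursive function of the size of the query and its alphabet
bounds the size of the smallest such $\mD_k(\tau)$-query.
\end{Corollary}
\begin{proof}
Otherwise, testing all programs up to that size by Fact~\ref{fact:mso} would
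solve stratum elimination for this $k$ in multiply recursive time.
\end{proof}

\end{document}
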